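# The Price of Local Updates in NET-FLEET: A Cube-Root Step-Size Law and Tight Communication Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

NET-FLEET is a decentralized federated learning algorithm that takes $K$ recursively corrected gradient steps per communication round. We ask how large a step-size this correction tolerates. Consider $L$-smooth, $\mu$-strongly convex losses with $\kappa=L/\mu$, exact gradients, and a positive semidefinite mixing matrix with spectral gap $p$. For every $K\ge2$, we show that the largest step-size guaranteeing convergence for all $\mu>0$ is $\Theta(p^{1/3}/(KL))$. The optimally tuned algorithm needs
$$\Theta\big(\sqrt\kappa/p+\kappa/p^{1/3}\big)$$
rounds per digit of accuracy. The guarantees hold on every network, and the matching impossibility results hold on every vertex-transitive network. Earlier analyses of locally updated gradient tracking allow step-sizes $O(p^2/(KL))$ and give $O(\kappa/p^2)$ rounds. As a consequence, local updates *increase* the worst-case number of rounds on ill-conditioned problems by a factor of order $p^{-1/3}$. Quadratics do not reveal this instability: on them, every step-size below $1/L$ converges, for all $K\ge2$ and all connected networks.

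## 1 Introduction

In fully decentralized federated learning (FL), $m$ workers on a peer-to-peer network solve
$$\min_{x\in\mathbb R^n} f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$
where only worker $i$ knows $f_i$. The NET-FLEET algorithm of Zhang et al. [1] lets each worker take $K$ steps between exchanges. It handles heterogeneous data by moving along a recursively corrected gradient, which we call the tracker. Two difficulties make the effect of these local steps hard to assess.

**(C1) Conservative Step-Sizes.** The theory in [1] requires $\eta=O(1/K^2)$, while its experiments keep $\eta$ fixed as $K$ and the network vary. Later analyses of related recursions require $\eta KL=O(p^2)$ on poorly connected networks. Progress per round depends on $\eta K$, so sufficient conditions alone cannot decide whether local steps save communication.

**(C2) A Mismatched Correction.** During a round, a worker moves along the *average* of its $K$ trackers, but it reports only the *last* one. The two coincide when $K=1$. For $K\ge2$, their difference is fed back through the network in every round.

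This leads to the following question: *How large a step-size can the recursive gradient correction tolerate, and how many communication rounds does NET-FLEET need at its best step-size?*

We answer both parts up to absolute constants for smooth strongly convex losses with exact gradients. Our contributions are as follows.

- We prove linear convergence, at a tight rate, whenever $\eta KL\lesssim p^{1/3}$. No similarity between the losses is assumed.
- We show that the exponent $1/3$ is sharp for every $K\ge2$. Beyond this threshold, NET-FLEET can cycle or stall away from consensus, starting from its standard initialization.
- We determine the optimally tuned round complexity. On a ring of $m$ workers with large $\kappa$, every $K\ge2$ is slower than $K=1$ by a factor of order $m^{2/3}$.
- We prove that on heterogeneous quadratics the sharp step-size limit is $1/L$, independently of $K\ge2$.

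Section 2 discusses earlier work, Section 3 sets up the algorithm, Section 4 presents the results and key lemmas, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Related Work

**1) Gradient Tracking without Local Updates:** For $K=1$, NET-FLEET is DIGing [2]. Its dependence on the network has been refined in [3, 4], and recently in [5, 6]. We use one such result for comparison. Suppose that $W\succeq I/3$. Then Corollary 16 of [3], applied with $A=W^2$, $B=I$ and $C=(I-W)^2$ in the notation there, shows that tuned DIGing needs $O(\kappa+p^{-2})$ rounds per digit.

**2) Gradient Tracking with Local Updates:** LU-GT [7] and $K$-GT [8] were analyzed for non-convex losses. In the strongly convex case, the analyses of FlexGT [9] and local DGT [10] require $\eta KL\lesssim p^2$ on poorly connected networks and give $\tilde O(\kappa/p^2)$ rounds. The bound in [10] is better when the network is well connected and the Hessians are similar. These variants order the mixing and gradient steps differently from NET-FLEET.

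Wu and Wang [11] show that $\eta=O(1/K)$ is necessary for an adapt-then-combine variant, using a convex quadratic problem. Theorem 4 below shows that NET-FLEET behaves differently. Other corrections lead to other complexities [13, 14], and our lower bounds do not apply to them.

The closest work is by Wang and Wang [12], who study the same deterministic recursion. They solve performance estimation programs numerically at $\kappa=10$ and find a gain from $K=2$ that shrinks on sparser networks. We obtain the order of the complexity for all $\kappa$, $p$ and $K\ge2$, and show that the gain eventually becomes an unbounded loss.

**3) Proof Techniques:** Our convergence proof uses Zames–Falb and Popov-type multipliers [15]. Multiplier methods were brought to optimization in [16], and exponentially weighted versions appear in [17]. Our counterexample uses the interpolation theorem of [18]. Building a cycle on roots of unity follows the treatment of the heavy-ball method in [19]. That gradient curves of convex functions can spiral is known from [20].

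## 3 Problem Statement and the Algorithm

### 3.1 Decentralized Federated Learning

The $m\ge2$ workers share a symmetric, doubly stochastic matrix $W$ with eigenvalues $-1<\lambda_m\le\dots\le\lambda_2<\lambda_1=1$. Except in Theorem 4, we assume $W\succeq0$. This covers lazy weights and the experimental matrices of [1], which satisfy $W\succeq I/3$. Put
$$\lambda=\lambda_2,\qquad p=1-\lambda,\qquad A=I-W,\qquad J=\mathbf 1\mathbf 1^\top/m.$$
These matrices act blockwise on stacked vectors $x=(x^{(1)},\dots,x^{(m)})$. We write $F(x)=\sum_i f_i(x^{(i)})$.

We call $W$ *vertex-transitive* if it commutes with a transitive group of permutations of the workers. Examples are uniformly weighted rings, tori, hypercubes and complete graphs. Two workers give an example for every $p\in(0,1]$.

The Euclidean norm is $|\cdot|$. The symbols $\lesssim$, $\asymp$ and $C$ involve absolute constants only.

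### 3.2 The NET-FLEET Algorithm

Write $g_{s,k}=\nabla F(x_{s,k})$. The algorithm starts at $x_{0,0}=\mathbf 1\otimes x^0$ and $y_{0,0}=g_{0,0}$. Round $s$ performs
$$\begin{aligned}
x_{s,1}&=Wx_{s,0}-\eta y_{s,0},& y_{s,1}&=Wy_{s,0}+g_{s,1}-g_{s,0},\\
x_{s,k+1}&=x_{s,k}-\eta y_{s,k},& y_{s,k+1}&=y_{s,k}+g_{s,k+1}-g_{s,k}\qquad(1\le k<K),
\end{aligned}$$
and then sets $(x_{s+1,0},y_{s+1,0})=(x_{s,K},y_{s,K})$.

The correction $c_s=y_{s,k}-g_{s,k}$ does not depend on $k\in\{1,\dots,K\}$. With $u_s=x_{s,1}$, the recursion becomes
$$\begin{aligned}
y_{s,k}&=\nabla F(x_{s,k})+c_s,& x_{s,k+1}&=x_{s,k}-\eta y_{s,k},\\
u_{s+1}&=Wx_{s,K}-\eta y_{s,K},& c_{s+1}&=c_s-Ay_{s,K}.
\end{aligned}\tag{2}$$
Since $c_0=-Ay_{0,0}$, we have $Jc_s=0$ for all $s$.

**Remark 1.** We use two invariances. First, multiplying all losses by a positive constant and dividing $\eta$ by it leaves the models unchanged. Second, in (2) we may add linear terms to the $f_i$ whose slopes sum to zero, provided we subtract these slopes from $c_s$.

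## 4 Theoretical Performance Analysis

Let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient.

**Assumption 1.** Each $f_i$ lies in $\mathcal F(\mu,L)$ with $\mu>0$, gradients are exact, and $K\ge2$.

Let $x^*$ solve (1). We measure the error by $Z_s=(x_{s,0}-\mathbf 1\otimes x^*,\ \eta K\,y_{s,0})$, and abbreviate
$$\ell=\eta KL,\qquad \nu=\eta K\mu.$$

**Theorem 1 (Convergence below the cube root).** *There are absolute constants $\gamma_0,\gamma_1>0$ with the following property. Under Assumption 1, if $W\succeq0$ and $\ell\le\gamma_0p^{1/3}$, then*
$$|Z_s|\le\frac{C}{(\nu p)^2}\,\rho_0^{\,s}\,|Z_0|,\qquad \rho_0=1-\gamma_1\min\Big\{\nu,\frac{p^2}{\ell}\Big\}.$$

**Theorem 2 (Failure above the cube root).** *There are absolute constants $\Gamma,\gamma_2>0$ with the following property. Let $W\succeq0$ be vertex-transitive, $K\ge2$, $\ell\ge\Gamma p^{1/3}$ and $\nu\le\gamma_2p^{5/3}$. Then there are losses satisfying Assumption 1 and a point $x^0$ for which the consensus error $|(I-J)x_{s,0}|$ equals the same positive number for all $s\ge1$.*

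Together, these theorems show that the largest step-size that is safe for all $\mu>0$ is $\Theta(p^{1/3}/(KL))$. They also determine the best tuning for each fixed $\kappa$. Let $\varrho(\eta)$ be the supremum of $\limsup_s|x_{s,0}-\mathbf 1\otimes x^*|^{1/s}$ over all dimensions, losses in $\mathcal F(\mu,L)$ and starting points $x^0$.

**Corollary 3 (Tight round complexity).** *Let $W\succeq0$, $K\ge2$ and $\kappa\ge2$. With $\eta KL=\gamma_0\min\{p^{1/3},p\sqrt\kappa\}$, NET-FLEET reaches $|Z_S|\le\epsilon|Z_0|$ after*
$$S=O\Big(\Big(\frac{\sqrt\kappa}{p}+\frac{\kappa}{p^{1/3}}\Big)\log\frac{\kappa}{p\epsilon}\Big)$$
*rounds. If $W$ is vertex-transitive, no constant step-size improves the order of the rate:*
$$\sup_{\eta>0}\,(1-\varrho(\eta))\asymp\Big(\frac{\sqrt\kappa}{p}+\frac{\kappa}{p^{1/3}}\Big)^{-1}.$$

For example, let $W\succeq I/3$ be vertex-transitive and $\kappa\ge p^{-2}$. Then $K=1$ needs $O(\kappa)$ rounds per digit by [3], whereas every $K\ge2$ needs $\Theta(\kappa p^{-1/3})$. On a ring, $p\asymp m^{-2}$.

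**Theorem 4 (Quadratic losses).** *Under Assumption 1, suppose the $f_i$ are quadratic, and allow $W$ to have negative eigenvalues. If $\eta<1/L$, then NET-FLEET converges linearly. If $W\ne J$, convergence can fail at $\eta=1/L$.*

The Hessians in Theorem 4 need not commute. By linearization, the optimum is also locally exponentially stable for all $C^2$ losses in $\mathcal F(\mu,L)$ when $\eta<1/L$. An eigenvalue analysis at the optimum therefore cannot detect the cube-root law.

### 4.1 Proof Outline for Theorem 1

By Remark 1, we may take $\eta=1/K$, $f_i\in\mathcal F(\nu,\ell)$, $x^*=0$, $F(0)=0$ and $\nabla F(0)=0$. Define the round averages
$$d_s=\frac1K\sum_{k=1}^Ky_{s,k},\qquad G_s=\frac1K\sum_{k=1}^Kg_{s,k}.$$
The mismatch in (C2) is $e_s=y_{s,K}-d_s$. Also put $r_s=u_s-x_{s,K}$.

**Lemma 1.** *If $\ell\le1/2$, then*
$$d_s=G_s+c_s,\qquad u_{s+1}=Wu_s-d_s+Ar_s,\qquad c_{s+1}=c_s-A(d_s+e_s).\tag{3}$$
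*Moreover, $|e_s|\le2\ell|d_s|$. For $1\le k\le K$, both $|y_{s,k}|$ and $|x_{s,k}-u_s|$ are at most $2|d_s|$. Finally, $|d_s|\lesssim|Z_s|$ and $|Z_{s+1}|\le3|Z_s|$.*

Thus the mismatch has relative size $\ell$. The proof shows, in effect, that for $\ell\ge p$ the network amplifies it by a factor of order at most $\sqrt{\ell/p}$. The product of the two is small when $\ell\lesssim p^{1/3}$.

To obtain this bound, we compare gradients at all time lags $j$, with weights $j^{-2}$. For sequences indexed by $\mathbb Z$, put $\langle g,x\rangle=\sum_s\rho^{-2s}g_s^\top x_s$, with norm $\|\cdot\|$. With $\sigma=|1-\rho|$, define
$$\langle g,x\rangle_\Pi=\sigma\langle g,x\rangle+\sum_{j=1}^{\lceil1/\sigma\rceil}\frac{\langle g_{\cdot+j}-g,\ x_{\cdot+j}-x\rangle}{j^2}.$$
Under the transform $x\mapsto\sum_sx_sz^{-s}$, Parseval's identity turns this form into an integral over $|z|=\rho$ with weight
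$$\Pi(z)=\sigma+\sum_{j=1}^{\lceil1/\sigma\rceil}j^{-2}|z^j-1|^2.$$

**Lemma 2.** *Let $\rho\in[1/2,4]\setminus\{1\}$. Then $\Pi(z)\asymp|z-1|$ on $|z|=\rho$. If $\|x\|<\infty$ and $g_s=\nabla F(x_s)$, then*
$$3\langle g,x\rangle_\Pi\ge\|g\|_\Pi^2/\ell+\nu\|x\|_\Pi^2+\sigma\langle g,x\rangle.\tag{4}$$

**Lemma 3.** *In the setting of Theorem 1, let $\rho\in[\rho_0,4]\setminus\{1\}$, and suppose that $\sum_{s\ge0}\rho^{-2s}|Z_s|^2<\infty$. Then, with $B=C(\nu p)^{-4}$,*
$$\sum_{s\ge j}\rho^{-2s}|Z_s|^2\le B\rho^{-2j}|Z_j|^2\qquad\text{for all }j\ge0.$$

Since $B$ does not depend on $\rho$, a continuation argument removes the summability hypothesis.

### 4.2 Proof Outline for Theorem 2

Again take $\eta=1/K$. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, viewed as a real Euclidean space. The *two-mode system* is recursion (2) on points $(a,b)\in\mathbb K^2$, with $W$ replaced by $\operatorname{diag}(1,\lambda)$, with $F$ replaced by one function $\varphi$, and with $c_0^a=0$. Here $a$ represents the network average and $b$ the slowest disagreement mode. Call a trajectory *persistent* if $|b_{s,K}|$ is a positive constant.

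**Lemma 4.** *Suppose the two-mode system has a persistent trajectory for some $\varphi\in\mathcal F(\nu',\ell')$ with $\nu'\le1$. Then, on every vertex-transitive network with second eigenvalue $\lambda$, the conclusion of Theorem 2 holds with losses in $\mathcal F(\nu'/2,2\ell')$.*

**Lemma 5.** *There is an absolute $p_0>0$ such that, for all $p\le p_0$ and $K\ge2$, some $\varphi\in\mathcal F(p^{5/3}/2,\,100p^{1/3})$ has a persistent periodic trajectory.*

**Lemma 6.** *For all $p\in(0,1]$ and $K\ge2$, some $\varphi\in\mathcal F(1/C,C)$ has a persistent trajectory.*

The orbit in Lemma 5 has period about $2\pi p^{-4/3}$ rounds. It is a slow joint rotation of the network average and the correction, sustained by the mismatch.

## 5 Conclusion

For $K\ge2$, the recursive gradient correction of NET-FLEET tolerates step-sizes of order $p^{1/3}/(KL)$ and, in the worst case, no more. Its tuned complexity is $\Theta(\sqrt\kappa/p+\kappa/p^{1/3})$ rounds per digit. This improves the known guarantees for locally updated gradient tracking, and shows that local updates can cost communication. Our results concern exact gradients, so they do not address the variance reduction that local stochastic steps may provide.

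## A Proof of Main Results

### A.1 Proof of Lemma 1

The identities (3) follow from (2) and $x_{s,K}-\eta y_{s,K}=u_s-d_s$.

Let $Y=\max_{1\le k\le K}|y_{s,k}|$. Smoothness gives $|y_{s,k+1}-y_{s,k}|\le\ell Y/K$, so $|y_{s,k}-d_s|\le\ell Y$. Hence $Y\le2|d_s|$, $|e_s|\le\ell Y$ and $|x_{s,k}-u_s|\le Y$.

Write $Z_s=(x,y)$. Both $|u_s|$ and $|u_s-x|$ are at most $|x|+|y|/2$. Therefore $|y_{s,1}|\le|x|/2+5|y|/4$. The local steps are gradient steps on a convex function with $\eta\ell\le1$, so they do not increase the gradient norm. Thus $|d_s|\le Y=|y_{s,1}|$ and $|x_{s,K}|\le3|x|/2+7|y|/4$. Cauchy–Schwarz now gives $|Z_{s+1}|\le3|Z_s|$. ∎

### A.2 Proof of Lemma 2

Write $z=\rho e^{i\omega}$ with $|\omega|\le\pi$, so that $\sigma\le|z-1|\le\sigma+|\omega|$.

For $j\le\lceil1/\sigma\rceil$ we have $\rho^j\asymp1$. Hence $|z^j-1|\lesssim\min\{1,j|z-1|\}$, and summing gives $\Pi\lesssim|z-1|$.

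If $|\omega|\le\sigma$, then $\Pi\ge\sigma\ge|z-1|/2$. Otherwise, each $j\le\lceil1/|\omega|\rceil$ occurs in the sum and satisfies $j|\omega|\le\pi$. For these $j$,
$$|z^j-1|^2\ge\rho^j|e^{ij\omega}-1|^2\gtrsim j^2\omega^2.$$
Thus $\Pi\gtrsim|\omega|\ge|z-1|/2$.

Every term of $\langle g,x\rangle_\Pi$ is a positive multiple of a product $\Delta g^\top\Delta x$, where $\Delta g$ is the gradient difference between two points with difference $\Delta x$. For the terms of $\sigma\langle g,x\rangle$, one of the points is the origin. Each such product is at least $|\Delta g|^2/\ell$, at least $\nu|\Delta x|^2$, and nonnegative. So $\langle g,x\rangle_\Pi$ dominates each of the three terms in (4). ∎

### A.3 Proof of Lemma 3

The only property of the initialization used below is $Jc_0=0$, so it suffices to treat $j=0$. Take $\gamma_0,\gamma_1\le10^{-3}$ and put $\delta=1-\rho^2$. Since $\min\{\nu,p^2/\ell\}\le p$, we have
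$$\rho\ge1-p/2,\qquad \delta\le2\gamma_1\min\{\nu,p^2/\ell\},\qquad\delta\le2\sigma.\tag{5}$$

**Step 1: Absorbing the initial state.** Set all variables to zero for $s<-1$. With $A^+$ the pseudoinverse, define a fictitious round $-1$ by
$$u_{-1}=c_{-1}=0,\qquad r_{-1}=A^+u_0,\qquad e_{-1}=-A^+c_0,$$
$$d_{-1}=G_{-1}=g_{-1,k}=-Ju_0,\qquad x_{-1,k}=(\nabla F)^{-1}(-Ju_0).$$
Then (3) and $g_{s,k}=\nabla F(x_{s,k})$ hold for all $s\in\mathbb Z$.

Write $x_k$ and $g_k$ for the sequences $(x_{s,k})_s$ and $(g_{s,k})_s$, where $1\le k\le K$. All sequences have finite norm by Lemma 1. Put
$$N=\|d\|+|Z_0|/(\nu p).$$
Since $|u_0|+|c_0|\lesssim|Z_0|$ and $\nu\le\ell$, Lemma 1 gives
$$\|e\|\lesssim\ell N,\qquad\|r\|+\|x_k-u\|\lesssim N.$$

We use the same letters for the transforms, and put $\zeta=z-1$. Every nonzero eigenvalue $\alpha$ of $A$ lies in $[p,1]$. By (5),
$$\alpha\le2|\zeta+\alpha|,\qquad|\zeta|\le3|\zeta+\alpha|.\tag{6}$$
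Define a real sequence $w$ by $w=u-(\zeta+A)^{-1}Ar$. Then (3) and (6) give
$$(\zeta+A)w=-d,\qquad \zeta G=(\zeta+A)d+Ae,\qquad\|x_k-w\|+\|\zeta w\|\lesssim N.\tag{7}$$

**Step 2: A lower bound from convexity.** Let $\Phi=\sum_s\rho^{-2s}F(w_s)\ge0$. For any point $x$ with gradient $g$, we have $F(x)\le g^\top x-|g|^2/(2\ell)$. Smoothness and Young's inequality then give $F(w_s)\le g^\top x+\ell|w_s-x|^2$. Therefore
$$\langle g_k,x_k\rangle\ge\Phi-C\ell N^2.$$
Since $\Pi\lesssim1$, we also have
$$\langle g_k,x_k-w\rangle_\Pi\le\frac{\|g_k\|_\Pi^2}{12\ell}+C\ell N^2,\qquad \|x_k\|_\Pi^2\ge\tfrac12\|w\|_\Pi^2-CN^2.$$
Insert these three bounds in (4) and average over $k$, using convexity of the squared norm. This yields
$$\frac{\sigma}{3}\Phi+\Big[\frac{\|G\|_\Pi^2}{4\ell}+\frac\nu6\|w\|_\Pi^2-\langle G,w\rangle_\Pi\Big]\le C\ell N^2.\tag{8}$$

**Step 3: The disagreement modes.** We bound the bracket in (8) at each $z$ and in each coordinate of an orthonormal eigenbasis of $A$. Note that $2\operatorname{Re}\zeta=-(\delta+|\zeta|^2)$.

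For eigenvalue $0$, (7) gives $G=d=-\zeta w$. Hence
$$\operatorname{Re}(\bar Gw)=\tfrac12\big(|G|^2+\delta|w|^2\big)\le\frac{|G|^2}{4\ell}+\frac\nu6|w|^2.$$
These coordinates contribute a nonnegative amount.

For an eigenvalue $\alpha\ge p$, put $v=\zeta G/(\zeta+\alpha)$. By (6) and (7),
$$|v-d|\le2|e|,\qquad w=-\frac{\zeta G}{(\zeta+\alpha)^2}+\frac{\alpha e}{(\zeta+\alpha)^2}.$$
Direct expansion gives
$$\operatorname{Re}\frac{\zeta}{(\zeta+\alpha)^2}=\frac{2\alpha|\zeta|^2}{|\zeta+\alpha|^4}-\frac{(|\zeta|^2+\alpha^2)(\delta+|\zeta|^2)}{2|\zeta+\alpha|^4}.$$
By (5) and (6), the last fraction is at most $\frac{13}{2}(8\gamma_1/\ell+9)\le1/(8\ell)$. Consequently,
$$\begin{aligned}
\frac{|G|^2}{4\ell}-\operatorname{Re}(\bar Gw)
&\ge|G|^2\Big(\frac1{8\ell}+\frac{2\alpha|\zeta|^2}{|\zeta+\alpha|^4}\Big)-\frac{2|v||e|}{|\zeta|}\\
&\ge\frac{\sqrt{\alpha/\ell}\,|v|^2-2|v||e|}{|\zeta|},
\end{aligned}$$
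where the last step is the AM–GM inequality.

Multiply by $\Pi\asymp|\zeta|$ and integrate. We have $\sqrt{\alpha/\ell}\ge p^{1/3}$ and $\|v\|\|e\|\lesssim\ell N^2$. Thus (8) gives
$$p^{1/3}\|v\|^2+\sigma\Phi\lesssim\ell N^2.\tag{9}$$

**Step 4: The average mode.** Sum the descent inequality
$$F(w_{s+1})-F(w_s)\le\nabla F(w_s)^\top(w_{s+1}-w_s)+\tfrac\ell2|w_{s+1}-w_s|^2$$
with weights $\rho^{-2s}$. By (7), $\|\nabla F(w)-G\|\lesssim\ell N$. Therefore
$$-\delta\Phi\le\langle G,\zeta w\rangle+C\ell N^2.$$
The formulas of Step 3 give
$$\langle G,\zeta w\rangle\le-\|Jd\|^2+\|v\|\,\|(I-J)d\|,\qquad\|(I-J)d\|\le\|v\|+2\|e\|.$$
Together with (5) and (9), these imply
$$\|d\|^2\lesssim\|v\|^2+\sigma\Phi+\ell N^2\lesssim\ell p^{-1/3}N^2\le\gamma_0N^2.$$
For a small enough absolute $\gamma_0$, we obtain $\|d\|\le N/2$. Hence $N\le2|Z_0|/(\nu p)$.

**Step 5: Recovering the state.** By (6) and (7), $\|(I-J)w\|\lesssim N/p$. Strong convexity of $f$ and $JG=Jd$ give
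$$\nu\|Jw\|\le\|J\nabla F(Jw)\|\le\|Jd\|+\ell\max_k\|x_k-Jw\|\lesssim N/p.$$
Thus $\|x_K\|\lesssim N/(\nu p)$. For $s\ge0$ we have $Z_{s+1}=(x_{s,K},y_{s,K})$ and $|y_{s,K}|\le2|d_s|$. The lemma follows. ∎

### A.4 Proof of Theorem 1

We use a Datko-type argument. We may assume $B\ge2$. Suppose the hypothesis of Lemma 3 holds at $\rho$, and put $S_j=\sum_{s\ge j}\rho^{-2s}|Z_s|^2$. The lemma says that $S_j\le B(S_j-S_{j+1})$. Hence
$$|Z_j|^2\le B\rho^{2j}(1-1/B)^j|Z_0|^2.$$
So summability holds at every $\rho'>\rho\sqrt{1-1/B}$.

By Lemma 1, summability holds at $\rho=4$. Finitely many such reductions, avoiding the value $1$, reach $\rho_0$. Lemma 3 at $\rho_0$ proves the theorem. ∎

### A.5 Proof of Lemma 4

**Lifting to the network.** The orthogonal projector onto the $\lambda$-eigenspace of $W$ has constant diagonal, by transitivity. Its normalized rows are unit vectors $v_i\in\mathbb R^m$ satisfying
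$$\sum_jW_{ij}v_j=\lambda v_i,\qquad\sum_iv_i=0.$$
For $(a,X)\in\mathbb K\times\mathbb K^m$, define
$$f_i(a,X)=\varphi(a,v_i^\top X)+\frac{\nu'}2\big|X-(v_i^\top X)v_i\big|^2.$$
Then $f_i\in\mathcal F(\nu',\ell')$. The map $(a,b)\mapsto((a,bv_i))_i$ intertwines both the gradients and the mixing steps of the two systems. It therefore sends the persistent trajectory to a solution of (2) with $Jc_0=0$ and constant positive consensus error. Denote its initial data by $(u_0,c_0)$.

**Reaching it from the standard initialization.** Put $y^0=-Ku_0$, and let
$$\hat f_i(x)=f_i(x)+(c_0+Ay^0)_i^\top x.$$
By Remark 1, the same model trajectory solves (2) for the $\hat f_i$, with initial correction $-Ay^0$.

Add a scalar coordinate $t$. Let $\chi$ be a smooth function that equals $1$ near the origin and is supported in the open unit ball. Define
$$\tilde f_i(x,t)=\hat f_i(x)+\frac{\nu'}2t^2+\chi\Big(\frac{(x,\,t-R)}{\eta\nu'R}\Big)\big(y_i^0-\nabla\hat f_i(0)\big)^\top x.$$
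With all other data fixed, the last term has Hessian $O(1/R)$. So $\tilde f_i\in\mathcal F(\nu'/2,2\ell')$ for large $R$.

Start NET-FLEET at the common point $(0,R)$. The initial gradients are $(y^0_i,\nu'R)$. In the $x$-coordinates, the first step therefore produces the models $u_0$ and the correction $-Ay^0$.

Inductively, after $j\ge1$ steps all workers have $t=(1-\eta\nu')^jR$. These points lie outside the support of the last term. The $x$-coordinates thus follow the lifted trajectory forever. ∎

### A.6 Proof of Lemma 5

We use the following interpolation theorem [18]. Let $0\le\nu'<\ell'$. Finitely many triples $(x_i,g_i,F_i)$ are the points, gradients and values of a function in $\mathcal F(\nu',\ell')$ if and only if, for all $i,j$,
$$F_i-F_j-g_j^\top\Delta x\ge\frac{|\Delta g|^2+\nu'\ell'|\Delta x|^2-2\nu'\Delta g^\top\Delta x}{2(\ell'-\nu')},\tag{10}$$
where $\Delta x=x_i-x_j$ and $\Delta g=g_i-g_j$.

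We work in $\mathbb C^2$, whose real inner product is $\operatorname{Re}g^*x$. All asymptotics are as $p\to0$, uniformly in $K$ and in all indices. Set
$$q=p^{1/3},\qquad\omega=\frac{2\pi}{\lceil2\pi q^{-4}\rceil},\qquad z=e^{i\omega},\qquad\theta=\frac\omega p\sim q,$$
$$E=20q(1+i),\qquad\tau=\frac{K-1}{2K}\in[\tfrac14,\tfrac12).$$
We specify the data of round $0$. Round $s$ will be $z^s$ times round $0$.

**Step 1: The disagreement coordinate.** For $1\le k\le K$, put
$$y_k^b=1+\Big(1-\frac kK\Big)E,\qquad c^b=-\frac p{z-1},\qquad g^b_k=y^b_k-c^b.$$
Define $b_1,\dots,b_K$ by
$$b_K=-\frac{\eta+z(1-\eta+\tau E)}{z-\lambda},\qquad b_{k+1}=b_k-\eta y_k^b.$$
Since $b_1-b_K=1-\eta+\tau E$, we have
$$zb_1=\lambda b_K-\eta y_K^b,\qquad zc^b=c^b-py_K^b.$$
These are the relations required by (2).

Using $z-\lambda=p(1+i\theta+O(q^5))$, we find
$$pb_K=-(1+\tau E-i\theta)+O(q^2),\qquad g_K^b=1-i/\theta+O(q^3).$$
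Also $b_k-b_K=O(1)$ and $g_l^b-g_K^b=O(q)$. Multiplying out, for all $k,l$,
$$\operatorname{Re}\big(\overline{g_l^b}\,b_k\big)=(20\tau-2+o(1))q^{-3},\qquad Q_k\triangleq-\operatorname{Im}\big(\overline{g_k^b}\,b_k\big)\sim q^{-4}.\tag{11}$$
Here $20\tau-2\ge3$, and this is where $K\ge2$ is used. The increments of $b_k$ and $g_k^b$ also give $|Q_{k+1}-Q_k|=O(q^{-2}/K)$.

**Step 2: The average coordinate.** By continuity, there is $R>0$ for which the angles $\delta_k=\arcsin(Q_k/(KR^2))$ sum to $\omega$. Then $\delta_k\sim\omega/K$ and $R\sim q^{-4}$. Set
$$a_1=R,\qquad a_{k+1}=e^{i\delta_k}a_k,\qquad g_k^a=y_k^a=K(a_k-a_{k+1})\qquad(1\le k\le K).$$
Since $a_{K+1}=za_1$, this coordinate also satisfies (2).

By construction, $\operatorname{Im}(\overline{g_k^a}a_k)=KR^2\sin\delta_k=Q_k$. Moreover, $|g_k^a|\sim1$ and $\operatorname{Re}(\overline{g_l^a}a_k)=O(1)$. Finally,
$$|g^a_{k+1}-g_k^a|\le KR\big(\delta_k\delta_{k+1}+|\delta_{k+1}-\delta_k|\big)=O(q^2/K).$$

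Write $x_k=(a_k,b_k)$, and similarly $g_k$ and $y_k$. Combining the two coordinates gives
$$\operatorname{Im}g_k^*x_k=0,\qquad\operatorname{Re}g_l^*x_k\ge(3-o(1))q^{-3},\tag{12}$$
$$|x_k|\sim q^{-4},\qquad|g_k|\sim q^{-1},\qquad|y_k|\sim\sqrt2,\qquad|g_{k+1}-g_k|\sim20\sqrt2\,q/K.\tag{13}$$
For all $k,l<K$, we also have
$$\operatorname{Re}\,(g_{k+1}-g_k)^*(x_{l+1}-x_l)\sim20q/K^2.\tag{14}$$

**Step 3: Interpolation.** Define values by the trapezoid rule:
$$F_1=0,\qquad F_{k+1}-F_k=\tfrac12\operatorname{Re}\,(g_k+g_{k+1})^*(x_{k+1}-x_k).$$
We verify (10) for the finite set $\{(z^sx_k,z^sg_k,F_k)\}$, with $\nu'=q^5/2$ and $\ell'=100q$.

By rotation invariance, it suffices to compare $e^{i\psi}x_k$ with $x_l$ for arbitrary $\psi$. Put
$$U=\sqrt q\,|k-l|/K,\qquad V=q^{-3/2}|e^{i\psi}-1|.$$
The left side of (10) equals
$$\big[F_k-F_l-\operatorname{Re}g_l^*(x_k-x_l)\big]+(1-\cos\psi)\operatorname{Re}g_l^*x_k+\sin\psi\,\operatorname{Im}g_l^*x_k.$$
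We estimate the three terms in turn.

- The bracket is a nonnegative combination of the products (14), with total weight $(k-l)^2/2$. It equals $(10+o(1))U^2$.
- By (12), the second term is at least $(\frac32-o(1))V^2$.
- By (12), $\operatorname{Im}g_l^*x_k=\operatorname{Im}g_l^*(x_k-x_l)$. So (13) bounds the third term in absolute value by $(\sqrt2+o(1))UV$.

For the right side of (10), (13) gives
$$|\Delta g|^2\le(1+o(1))\,q\,(1600U^2+2V^2),\qquad|\Delta x|^2\le(1+o(1))\big(4q^{-1}U^2+2q^{-5}V^2\big).$$
Since $\nu'/\ell'\to0$, the right side is at most
$$(1+o(1))\Big(\frac{|\Delta g|^2}{2\ell'}+\frac{\nu'}2|\Delta x|^2\Big)\le8U^2+0.51V^2+o(U^2+V^2).$$
The left side therefore exceeds the right side by at least
$$2U^2-\sqrt2\,UV+0.99V^2-o(U^2+V^2).$$
The quadratic form is positive definite, so (10) holds for all $p$ below an absolute $p_0$. For the interpolating function $\varphi$, the prescribed data form a periodic trajectory with $|b_{s,K}|=|b_K|>0$. ∎

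### A.7 Proof of Lemma 6

Fix a small absolute constant $\beta\in(0,1)$, specified below.

**Case $K<1+\pi/\beta$.** Take $\varphi(x)=K|x|^2/2$ on $\mathbb R^2$ and $c_0=(0,1)$. One local step reaches $-c_0/K$, where the tracker vanishes. Since $K\ge2$, the correction never changes, and $b_{s,K}=-1/K$ for all $s$.

**Case $K\ge1+\pi/\beta$.** Identify $\mathbb R^2$ with the complex plane. For $t\in(0,1]$, put $\xi=e^{-t(1+i\beta)}$ and write $1-\xi=h_1+ih_2$. Then $t/2\le h_1\le2t$ and $0\le h_2\le\beta t$. Define
$$\varphi(re^{i\vartheta})=Kr^2\Big(\frac{h_1+\beta h_2}2+h_2\sin(\vartheta-\beta\log r)\Big).$$
The function $r^2\sin(\vartheta-\beta\log r)$, extended by zero at the origin, is $C^1$. Its Hessian away from the origin is bounded by an absolute constant. Hence $\varphi\in\mathcal F(Kt/4,3Kt)$ once $\beta$ is small enough.

On the spiral $\vartheta=\beta\log r$, differentiation gives $\nabla\varphi(x)=K(1-\xi)x$. So with zero correction, $x_k=\xi^k$ is a local trajectory. Its average tracker is
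$$d=\frac{y_K}K\sum_{j=0}^{K-1}\xi^{-j}\ne0.$$
The real part of the sum is $\sum_je^{jt}\cos(j\beta t)$. It is positive at $t=\pi/(2\beta(K-1))$. It is negative at $t=\pi/(\beta(K-1))$, as one sees by pairing $j$ with $K-1-j$.

Choose an intermediate $t$ at which it vanishes. Then $Kt\asymp1$ and $d\perp y_K$.

Rotate the plane so that $y_K$ lies on the $a$-axis and $d$ on the $b$-axis. Translate it so that $x_K=-d/p$. With $A=\operatorname{diag}(0,p)$, we get $Ay_K=0$ and
$$Wx_K-\eta y_K=x_K+d-\eta y_K=x_1.$$
Every round therefore repeats the first, with $|b_{s,K}|=|d|/p>0$. ∎

### A.8 Proof of Theorem 2

Use Lemma 5 if $p\le p_0$ and Lemma 6 otherwise. For suitable absolute constants $\gamma_2\le1/2$ and $\Gamma$, both give a persistent trajectory with
$$\varphi\in\mathcal F\big(2\gamma_2p^{5/3},\ \Gamma p^{1/3}/2\big).$$
Lemma 4 turns it into losses in $\mathcal F(\gamma_2p^{5/3},\Gamma p^{1/3})\subseteq\mathcal F(\nu,\ell)$. Undoing the normalization $\eta=1/K$ completes the proof. ∎

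### A.9 Proof of Theorem 4

Rescale so that $\eta=1$. Let $H$ be the block-diagonal Hessian of $F$, so that $0\prec H\prec I$. Put
$$M=\sum_{j=1}^{K-1}(I-H)^{-j}\succ I.$$
With $x_s=x_{s,0}-\mathbf 1\otimes x^*$ and $y_s=y_{s,0}$, one round reads
$$x_{s+1}=Wx_s-y_s-My_{s+1},\qquad y_{s+1}=Wy_s+H(x_{s+1}-x_s).\tag{15}$$
In the variables $(x,y-Hx)$, this is a linear map on the fixed space $\mathbb R^{mn}\times\ker J$, and it depends continuously on $H$. An eigenvector with eigenvalue $z$ satisfies
$$(z-W)x=-(I+zM)y,\qquad(z-W)y=(z-1)Hx.\tag{16}$$
We first exclude $|z|=1$.

**The case $z=1$.** Here $Ay=0$, so $y^*(I+M)y=-y^*Ax=0$. Hence $y=0$ and $Ax=0$. The constraint $JHx=0$ then forces $x=0$.

**The case $z=-1$.** Here $y^*(I-M)y=y^*(I+W)x=2x^*Hx$. The left side is nonpositive and the right side is nonnegative, so $x=y=0$.

**Non-real $z$.** Work in a real orthonormal eigenbasis of $H$. Let $t_j$ and $M_j$ be the eigenvalues of $H$ and $M$, and put $w=Wx$. Eliminating $y$ from (16) and multiplying by $x^*$ gives
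$$\sum_j\Big[\frac{z|x_j|^2-2\operatorname{Re}(\bar x_jw_j)+\bar z|w_j|^2}{M_j+\bar z}+(z-1)t_j|x_j|^2\Big]=0.$$
Multiply by $K-1+\bar z$, take imaginary parts, and divide by $\operatorname{Im}z$. With $\beta_j=1-(K-1)/M_j\ge0$, the result is
$$|x|^2-|Wx|^2+\sum_j(Kt_j-\beta_j)|x_j|^2+\sum_j\beta_j\frac{|M_jw_j+x_j|^2}{|M_j+\bar z|^2}=0.$$
Now $(K-1)/M_j\ge(1-t_j)^{K-1}\ge1-(K-1)t_j$, so $Kt_j-\beta_j\ge t_j>0$. Also $|Wx|\le|x|$. Hence $x=0$, and then $y=0$ by (16).

**Counting eigenvalues.** The admissible matrices $H$ form a convex set, and no eigenvalue meets the unit circle on this set. It therefore suffices to prove stability for $H=tI$ with $0<t<1$.

In that case the average is multiplied by $(1-t)^K$ in each round. With $E=(1-t)^{K-1}$, an eigenvalue $\lambda_j\ne1$ of $W$ contributes the roots of the monic quadratic
$$P(z)=E(z-\lambda_j)^2+(z-1)\big(tE+z(1-E)\big).\tag{17}$$
We have
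$$|P(0)|=E|\lambda_j^2-t|<1,\qquad P(1)=E(1-\lambda_j)^2>0,$$
$$P(-1)=E(1+\lambda_j)^2+2\big(1-(1+t)E\big)>0.$$
So both roots lie in the open unit disc.

**Sharpness.** Let $\eta=1/L$, $f_i(x)=L(x-b_i)^2/2$ and $x^0=0$. Then $y_{s,0}=0$ and $x_{s,0}=Wb$ for all $s\ge1$. If $W\ne J$, we can choose $b$ so that $Wb$ is not a consensus vector. ∎

### A.10 Proof of Corollary 3

The convergence bound follows by substituting the stated step-size in Theorem 1. It remains to bound $1-\varrho(\eta)$ from above.

Take $f_i(x)=h(x-b_i)^2/2$ with $h\in[\mu,L]$, and put $t=\eta h$. The choice $b=0$, $x^0\ne0$ shows that
$$\varrho(\eta)\ge|1-t|^K.\tag{18}$$

Next let $t<1$, $x^0=0$, and $Wb=\lambda b$ with $b\ne0$. In (15) we then have $x_0=0$ and $(1+tM)x_1=-(1+\lambda M)y_0\ne0$. Let $z_1,z_2$ be the roots of (17) with $\lambda_j=\lambda$. A solution with $x_0=0\ne x_1$ contains both roots, so $\varrho(\eta)\ge\max_i|z_i|$.

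Moreover,
$$\frac1{1-z_1}+\frac1{1-z_2}=\frac{P'(1)}{P(1)},\qquad P(1)=Ep^2,\qquad P'(1)\ge1-(1-t)^K\ge KtE.$$
One root is therefore within $2P(1)/P'(1)$ of $1$, and
$$1-\varrho(\eta)\le\frac{2Ep^2}{1-(1-t)^K}\le\frac{2p^2}{Kt}.\tag{19}$$

If $\eta L\ge2$, then (18) gives $\varrho(\eta)\ge1$. If $1\le\eta L<2$, then $\kappa\ge2$ allows $t\uparrow1$ in (19), and again $\varrho(\eta)\ge1$.

Now let $\eta L<1$. Taking $h=\mu$ in (18) and $h=L$ in (19) gives
$$1-\varrho(\eta)\le\min\Big\{\frac\ell\kappa,\frac{2p^2}\ell\Big\}\le\frac{\sqrt2\,p}{\sqrt\kappa}.\tag{20}$$
In particular, the rate in Theorem 1 is tight on every network with $W\succeq0$.

Finally, let $W$ be vertex-transitive and $\varrho(\eta)<1$. By Theorem 2, either $\ell<\Gamma p^{1/3}$ or $\ell=\kappa\nu>\gamma_2\kappa p^{5/3}$. In both cases, the minimum in (20) is $O(p^{1/3}/\kappa)$. Hence
$$1-\varrho(\eta)\lesssim\min\Big\{\frac p{\sqrt\kappa},\frac{p^{1/3}}\kappa\Big\}\qquad\text{for every }\eta>0.$$
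∎
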